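\documentclass[11pt]{article}
\usepackage{amssymb,amsmath,amsthm}
\usepackage{algorithmic}
\usepackage[ruled]{algorithm}

\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{lem}{Lemma}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\K}{\mathbb{K}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\err}{{\rm err}}

\begin{document}
\title{Which instance optimal encoders have efficient decoders?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A null space condition decides whether a matrix admits an instance optimal decoder, but the decoder it supplies is an exhaustive search. We ask when there is an efficient one. Let $X$ be any unconditional norm with an upper $p$-estimate, $p>1$, both with constant one. We show that if a matrix admits a decoder which is instance optimal in $X$ of order $k$ with constant $C\geq1$, then a variant of Orthogonal Matching Pursuit, solving $2k$ convex programs, is instance optimal of order $c_pk/C^{p/(p-1)}$ with constant $3C$. No restricted isometry property is needed.

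For $\ell_1$ there may be no efficient decoder, even one tailored to the matrix by unlimited preprocessing. Assume that some injective functions with small circuits cannot be inverted by quasi-polynomial circuits. Then there are fixed matrices with $k^{1+o(1)}$ rows and $\ell_1$ null space constant $2+o(1)$ at order $k$ for which no quasi-polynomial circuits recover all $k^{o(1)}$-sparse binary vectors. The assumption is also necessary. Under it, for rational or infinite exponents $0<p\leq q\leq\infty$, every $(q,p)$ instance optimal encoder has an efficient decoder of proportional order exactly when $p\geq1$ and $q>1$.
\end{abstract}

\section{Introduction}

Let $\Sigma_k$ be the set of vectors in $\R^N$ with at most $k$ nonzero entries. For a norm $\|\cdot\|_X$ on $\R^N$, put
$$
\sigma_k(x)_X:=\min_{z\in\Sigma_k}\|x-z\|_X .
$$
A subscript $p$ refers to the $\ell_p$ (quasi-)norm. The vector $x_S$ is obtained from $x$ by setting the entries outside $S$ to zero.

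An encoder is an $n\times N$ matrix $\Phi$, and a decoder is any map $\Delta:\R^n\to\R^N$. The pair is {\em instance optimal} in $X$, of order $k$ with constant $C$, if
\begin{equation}\label{eq:io}
\|x-\Delta(\Phi x+e)\|_X\leq C\bigl(\sigma_k(x)_X+\|e\|_Y\bigr)\qquad\text{for all }x,e .
\end{equation}
Here $\|\cdot\|_Y$ is a norm on $\R^n$. We include the noise-free case by the convention that $\|e\|_Y=\infty$ for $e\neq0$; then only $e=0$ is considered and the dual norm $\|\cdot\|_{Y^*}$ is zero. For $0<p\leq q\leq\infty$, the pair is {\em $(q,p)$ instance optimal} if
\begin{equation}\label{eq:qp}
\|x-\Delta(\Phi x)\|_q\leq Ck^{1/q-1/p}\sigma_k(x)_p\qquad\text{for all }x .
\end{equation}
We always take $C\geq1$. We call $\Phi$ {\em decodable} in $X$, or {\em $(q,p)$ decodable}, of order $k$ with constant $C$ if some $\Delta$ satisfies (\ref{eq:io}), or (\ref{eq:qp}), respectively.

Cohen, Dahmen and DeVore \cite{CDD} characterized the decodable matrices. In the noise-free case, and up to a factor $2$ in $C$, they are those with the null space property
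\begin{equation}\label{eq:nsp}
\|v\|_X\leq C\sigma_{2k}(v)_X\qquad\text{for all }v\in\ker\Phi .
\end{equation}
See \cite{BDPPG} for noise and for more general models. The decoder behind this result searches through all supports.

Efficient decoders are usually analyzed under stronger conditions, above all the Restricted Isometry Property (RIP). Building on Zhang's theorem \cite{Zhang}, Xu \cite{Xu} showed that $O(k)$ steps of Orthogonal Matching Pursuit (OMP) are $(q,p)$ instance optimal for $1\leq p\leq q\leq2$, $p\neq2$, under RIP conditions of order about $k(N/k)^{2-2/p}$; see also \cite{CDD2}. Kashin and Temlyakov \cite{KT} showed that the null space condition for $(2,1)$ already suffices for $\ell_1$ minimization. For $p<1$, the decoders of \cite{FL,SY} require non-convex minimization.

In this paper we ask whether a decodable matrix always has an efficient decoder, if we allow the order to drop by a constant factor. The answer is positive for the following norms.

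\begin{defn}
Let $1<p\leq\infty$. A norm $X$ on $\R^N$ is {\em $p$-admissible} if $\|a\|_X\leq\|b\|_X$ whenever $|a_i|\leq|b_i|$ for all $i$, and
$$
\|a+b\|_X\leq\bigl(\|a\|_X^p+\|b\|_X^p\bigr)^{1/p}
$$
whenever $a$ and $b$ have disjoint supports (with the maximum on the right if $p=\infty$).
\end{defn}

Our decoder is Algorithm 1. As in OMP, it fits the data with the coordinates in a set $\Lambda$ left free, correlates the columns with a residual, and enlarges $\Lambda$. However, it does not select the best column. It spreads at most one vote over all columns, and an index enters $\Lambda$ when it has collected a whole vote. The update step solves a convex program and its dual to relative accuracy $\delta$. The match step solves one more convex program.

\begin{algorithm}
\begin{algorithmic}
\STATE {\bf Input:} matrix $\Phi$, data $y$, number of iterations $k$, accuracy $\delta\geq0$
\STATE {\bf Initialize:} $\theta=0\in\R^N$, $\Lambda^0=\emptyset$
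\FOR{$t=0,\ldots,k-1$}
\STATE {\bf update:} with $\Lambda=\Lambda^t$, find $z^t\in\R^N$ and $r\in\R^n$ such that
\STATE \qquad $\|r\|_{Y^*}\leq1$, \quad $\|\Phi^Tr\|_{X^*}\leq1$, \quad $(\Phi^Tr)_\Lambda=0$, \quad $\langle r,y\rangle\geq(1-\delta)E_t$,
\STATE \qquad where $E_t:=\|z^t_{\Lambda^c}\|_X+\|y-\Phi z^t\|_Y$
\STATE {\bf match:} $h=\Phi^Tr$; find $u$ with $\|u\|_X\leq1$ and $\langle h,u\rangle\geq\|h\|_{X^*}-\delta$
\STATE {\bf vote:} $\theta_i\leftarrow\theta_i+|h_iu_i|$ for all $i$; \quad $\Lambda^{t+1}=\{i:\theta_i\geq1\}$
\ENDFOR
\STATE {\bf Output:} $(x^*,\Lambda)=(z^t,\Lambda^t)$ for a $t$ with the least $E_t$
\end{algorithmic}
\caption{\small Matching pursuit with votes}
\end{algorithm}

\begin{thm}\label{th:greedy}
Let $X$ be $p$-admissible, $1<p\leq\infty$, and let $1/p+1/p'=1$. Let $\Phi$ be any matrix which is decodable in $X$ of order $k$ with constant $C$. For $0<\epsilon\leq1$ put
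$$
A:=4p'(12C/\epsilon)^{p'},
$$
and suppose that $1\leq s\leq k/A$ and $0\leq\delta\leq2/A$. Then for all $x$ and $e$, the output of Algorithm 1 on $y=\Phi x+e$ satisfies $\#\Lambda<k$,
\begin{equation}\label{eq:fit}
\|x^*_{\Lambda^c}\|_X+\|y-\Phi x^*\|_Y\leq(1+\epsilon)\bigl(\sigma_s(x)_X+\|e\|_Y\bigr),
\end{equation}
and
\begin{equation}\label{eq:main}
\|x-x^*\|_X\leq(2+\epsilon)\,C\,\bigl(\sigma_s(x)_X+\|e\|_Y\bigr).
\end{equation}
\end{thm}

\begin{remark}
No symmetry of the norm is required. Weighted $\ell_r$ norms and the Besov norms $\ell_r(\ell_{\tilde r})$ are $p$-admissible when $r,\tilde r\geq p$. So are the square function norms $\|(\sum_i|x_i\psi_i|^2)^{1/2}\|_{L_r}$, $r>1$, with $p=\min(r,2)$; these describe the $L_r$ error of wavelet expansions, including tensor product ones. In general, a space with an unconditional basis either has an equivalent $p$-admissible norm for some $p>1$, or contains the spaces $\ell_1^m$ uniformly on disjoint blocks \cite[Section 1.f]{LT}. Thus, up to renorming, only the presence of $\ell_1$ puts such a space outside Theorem \ref{th:greedy}. The convex programs must be solved in the admissible norm.
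\end{remark}

\begin{remark}
Suppose that $X=\ell_2$, that there is no noise, and that $\Phi$ has orthonormal rows. Then for $\delta=0$ the vector $r$ is the normalized least squares residual of OMP, and the votes are $h_i^2$.

The closest earlier result is Temlyakov's analysis of the Weak Chebyshev Greedy Algorithm \cite[Theorem 2.8]{Tem}. Applied in the quotient $\ell_p/\ker\Phi$ with $1<p\leq2$, it gives a bound of the same kind after $O(C^{p'}\log(C+1)\,s)$ steps. For general norms that analysis needs a power of $s$ greater than one, for example $s^{2/r'}$ for the Haar system in $L_r$, $r>2$. The counting of votes in our proof is a deterministic relative of the adaptive sampling argument of \cite{ADK}.
\end{remark}

\bigskip

We turn to $\ell_1$. If $\|v\|_1\leq C\sigma_k(v)_1$ on $\ker\Phi$ with $C<2$, then $\ell_1$ minimization is instance optimal of order $k$. The question is what happens for larger $C$.

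In compressed sensing the matrix is fixed in advance, and the decoder may be designed for it. A lower bound should therefore allow unlimited preprocessing of $\Phi$. It is not enough to hide one hard solution in the matrix, because the decoder could store that solution. So we measure a decoder by the size of a Boolean circuit which computes it, and we let the circuit depend on $\Phi$ in any way. We call a quantity {\em quasi-polynomial} in $M$ if it is at most $\exp((\log M)^{O(1)})$.

\begin{defn}
{\em Hypothesis} (H) states that there is a sequence of injective maps $G$ on Boolean cubes, computed by circuits of size $M\to\infty$, such that no sequence of circuits of size quasi-polynomial in $M$ computes $w$ from $G(w)$ for all inputs $w$.
\end{defn}

This is a non-uniform version of the existence of worst-case one-way functions \cite{GS}. It holds, for example, if products of two primes cannot be factored by circuits of size quasi-polynomial in the number of digits.

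\begin{thm}\label{th:hard}
Let $0<\gamma<1$. Hypothesis {\rm(H)} holds if and only if there is a sequence of $n\times N$ integer matrices $\Phi$, with $n\leq N$ and entries at most $N$ in absolute value, together with integers $k$ and $s$, such that $N\to\infty$ and
\begin{enumerate}
\item[\rm(i)] $k\geq\exp((\log N)^{1-\gamma})$, \ $n\leq k^{1+o(1)}$, \ and \ $s\leq k^{o(1)}$;
\item[\rm(ii)] $\|v\|_1\leq(2+o(1))\,\sigma_k(v)_1$ for all $v\in\ker\Phi$;
\item[\rm(iii)] no sequence of circuits of size quasi-polynomial in $N$ computes $x$ from $\Phi x$ for all $x\in\Sigma_s\cap\{0,1\}^N$.
\end{enumerate}
\end{thm}

The construction behind the theorem is unconditional. It turns every injective circuit into a matrix with properties (i) and (ii), in such a way that decoding the matrix inverts the circuit. Together, the two theorems answer our question for the pairs $(q,p)$.

\begin{cor}\label{co:qp}
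Let $0<p\leq q\leq\infty$, each exponent being rational or infinite.
\begin{enumerate}
\item[\rm(a)] Suppose that $p\geq1$ and $q>1$. For every $C$ there are a constant $A$ and a polynomial time algorithm, with rational input $(\Phi,k,y)$, with the following property. If $\Phi$ is $(q,p)$ decodable of order $k\geq A$ with constant $C$, then the algorithm is $(q,p)$ instance optimal of order $\lfloor k/A\rfloor$ with constant $3C$.
\item[\rm(b)] Suppose that $p<1$ or $p=q=1$, and assume {\rm(H)}. Then there is a sequence of integer matrices, $(q,p)$ decodable of order $k\to\infty$ with constant $14^{1/p}$, for which no decoders of quasi-polynomial circuit size are $(q,p)$ instance optimal of order $k^{\alpha}$, for any fixed $\alpha>0$ and any constants.
\end{enumerate}
\end{cor}

\begin{remark}
Many related problems are known to be hard: sparse approximation \cite{Nat,FKT}, also in terms of the condition number \cite{LMW}, finding the sparsest vector in a subspace \cite{BGLR}, and unique decoding of lattices \cite{HS,KL}. For a fixed matrix, hardness is known for nearest codewords \cite{BN} and for prediction in ill-conditioned sparse regression \cite{ZWJ}. To our knowledge, none of these results provides matrices with a bounded $\ell_1$ null space constant.

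Our proof borrows several tools. These are the arithmetization of \cite{BFL,BS}, signed combinations of local assignments \cite{DKRS,HS}, the gluing of polynomials in low degree tests \cite{RS,CMS}, the expanders of Kalev and Ta-Shma \cite{KTS}, and the passage from expansion to $\ell_1$ inequalities \cite{BGIKS}. The main new step is to evaluate polynomials at the points $(T-c)^j$ of a function field. This lets us glue lists of polynomials which are much longer than the number of evaluation points, and so control all signed combinations of the hard instances at once.
\end{remark}

\begin{remark}
The factor $A$ in Theorem \ref{th:greedy} has to grow with $C$. The matrices of Theorem \ref{th:hard} satisfy $\|v\|_p\leq3N\sigma_k(v)_p$ on their kernels for every $p>1$. Hence, under (H), no efficient decoder achieves $A=\exp((\log C)^{1-\gamma})$ for a fixed $\gamma>0$. We do not know whether the exponent $p'$ is optimal. Nor do we know whether Theorem \ref{th:hard} holds with $k$ a fixed power of $N$.
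\end{remark}

\section{The proof of Theorem \ref{th:greedy}}

We begin with the link between decoders and null spaces, and include its short proof.

\begin{lem}[\cite{CDD,BDPPG}]\label{le:nsp}
If {\rm(\ref{eq:io})} holds, then
\begin{equation}\label{eq:rnsp}
\|v\|_X\leq C\bigl(\sigma_{2k}(v)_X+\|\Phi v\|_Y\bigr)\qquad\text{for all }v\in\R^N .
\end{equation}
If {\rm(\ref{eq:qp})} holds, then
\begin{equation}\label{eq:qpnsp}
\|v\|_q\leq Ck^{1/q-1/p}\sigma_{2k}(v)_p\qquad\text{for all }v\in\ker\Phi .
\end{equation}
Conversely, {\rm(\ref{eq:qpnsp})} implies that $\Phi$ is $(q,p)$ decodable of order $k$ with constant $2^{\max(1,1/p)}C$.
\end{lem}

\begin{proof}
Write $v=v_1+v_2$ with $v_1\in\Sigma_k$ and $\sigma_k(v_2)\leq\sigma_{2k}(v)$. The decoder is exact on $\Sigma_k$, so $\Delta(\Phi v_2-\Phi v)=\Delta(-\Phi v_1)=-v_1$. Now apply the guarantee to $x=v_2$ and $e=-\Phi v$.

For the converse, let $\Delta(y)$ minimize $\sigma_k(z)_p$ subject to $\Phi z=y$. Then $v=x-\Delta(\Phi x)$ lies in the kernel and $\sigma_{2k}(v)_p\leq2^{\max(1,1/p)}\sigma_k(x)_p$.
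\end{proof}

The next lemma says that a set which carries part of the dual norm of $h$ receives part of the vote.

\begin{lem}\label{le:vote}
Let $X$ be $p$-admissible. Suppose that $\|h\|_{X^*}\leq1$, $\|u\|_X\leq1$ and $\langle h,u\rangle\geq\|h\|_{X^*}-\delta$. Then $\sum_i|h_iu_i|\leq1$, and for every set $S$,
$$
\sum_{i\in S}|h_iu_i|\geq\frac1{p'}\|h_S\|_{X^*}^{p'}-\delta .
$$
\end{lem}

\begin{proof}
Changing signs of entries of $u$ does not change its norm, which gives the first claim.

Choose $a$ and $b$ in the unit ball of $X$, supported in $S$ and $S^c$, with $\langle h,a\rangle=\|h_S\|_{X^*}$ and $\langle h,b\rangle=\|h_{S^c}\|_{X^*}$. If $\|(\alpha,\beta)\|_p\leq1$, then $\|\alpha a+\beta b\|_X\leq1$. Maximizing $\langle h,\alpha a+\beta b\rangle$ over such pairs gives
$$
\|h_S\|_{X^*}^{p'}\leq\|h\|_{X^*}^{p'}-\|h_{S^c}\|_{X^*}^{p'}\leq p'\bigl(\|h\|_{X^*}-\|h_{S^c}\|_{X^*}\bigr),
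$$
where the second inequality uses $\|h\|_{X^*}\leq1$. Finally,
$$
\sum_{i\in S}|h_iu_i|\geq\langle h,u\rangle-\langle h_{S^c},u\rangle\geq\|h\|_{X^*}-\delta-\|h_{S^c}\|_{X^*}. \qedhere
$$
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:greedy}]
The update step can always be carried out. Indeed, $y\mapsto\min_z(\|z_{\Lambda^c}\|_X+\|y-\Phi z\|_Y)$ is a seminorm (on the range of $\Phi$ in the noise-free case), and a supporting functional $r$ at $y$ has the required properties with $\delta=0$.

By Lemma \ref{le:vote}, each iteration adds at most $1$ to $\sum_i\theta_i$. Hence $\#\Lambda^t\leq t$. Since $h$ vanishes on $\Lambda^t$, an index receives no votes after it has been selected. Therefore
\begin{equation}\label{eq:two}
\theta_i<2\qquad\text{for all $i$, at all times.}
\end{equation}

Choose $S$ with $\#S\leq s$ and $\|x_{S^c}\|_X=\sigma_s(x)_X$, and put $\sigma:=\sigma_s(x)_X+\|e\|_Y$. Fix $t$ and write $z=z^t$, $\Lambda=\Lambda^t$. As $\#(S\cup\Lambda)\leq2k$, we have
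$$
\sigma_{2k}(x-z)_X\leq\|x_{S^c}\|_X+\|z_{\Lambda^c}\|_X,\qquad
\|\Phi(x-z)\|_Y\leq\|e\|_Y+\|y-\Phi z\|_Y .
$$
So (\ref{eq:rnsp}) gives
\begin{equation}\label{eq:dist}
\|x-z^t\|_X\leq C(\sigma+E_t).
\end{equation}
Thus (\ref{eq:main}) follows from (\ref{eq:fit}).

Suppose that (\ref{eq:fit}) fails. Then $E_t>(1+\epsilon)\sigma$ for every $t<k$. By (\ref{eq:dist}),
$$
\|x_{S\setminus\Lambda}\|_X\leq\|x-z\|_X+\|z_{\Lambda^c}\|_X\leq3CE_t .
$$
Using $h_\Lambda=0$, we obtain
$$
(1-\delta)E_t\leq\langle h,x\rangle+\langle r,e\rangle
\leq\langle h,x_{S\setminus\Lambda}\rangle+\sigma
\leq3CE_t\|h_S\|_{X^*}+\frac{E_t}{1+\epsilon}.
$$
Since $1-1/(1+\epsilon)\geq\epsilon/2$ and $\delta\leq\epsilon/4$, it follows that $\|h_S\|_{X^*}\geq\epsilon/(12C)$. By Lemma \ref{le:vote}, the set $S$ receives at least $4/A-\delta\geq2/A$ votes in every iteration. At the end, $\sum_{i\in S}\theta_i\geq2k/A\geq2s$. This contradicts (\ref{eq:two}).
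\end{proof}

\section{The proofs of Theorem \ref{th:hard} and Corollary \ref{co:qp}}

We shall use one result without proof. It is the Garnaev--Gluskin estimate for sign matrices, which follows from the RIP of random sign matrices.

\begin{thm}[\cite{GG,BDDW}]\label{th:gg}
There is an absolute constant $c_0$ such that for all $1\leq n<R$, some $n\times R$ matrix $J$ with entries $\pm1$ satisfies
$$
\|z\|_2\leq c_0\sqrt{\log(2R)/n}\;\|z\|_1\qquad\text{for all }z\in\ker J .
$$
\end{thm}

Fix an integer $b\geq3$. Let $G$ be an injective map computed by a circuit with $M$ wires. Each wire is an input or a gate with two arguments, and the outputs are among the wires. Put $\ell:=\lceil\log_2M\rceil$ and $m:=3\ell$. After adding idle gates, we name the wires by the elements of $\{0,1\}^\ell$. Set
$$
d:=24m+8,\qquad j:=m^b,\qquad D:=4^mmj,\qquad\eta:=2^{-9m},
$$
$$
K:=2^{j-15m},\qquad K_0:=2^{j-25m},\qquad k:=2^{j-26m},
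$$
and choose a prime $P$ with $2^{14m}\leq P\leq2^{15m}$. Throughout, $m$ is large in terms of $b$. Then
\begin{equation}\label{eq:par}
2jD+1<P,\qquad(2jD+1)K<2^j,\qquad\frac{2jD\,d\,3^m}{P}\leq\frac\eta m,\qquad\eta K>2K_0 .
\end{equation}

We work over the field $\K:=\F_P(T)$. For $c\in\F_P$ put $\lambda_c:=(T-c)^j$, and let
$$
\cG:=\{\lambda_c:c\in\F_P\}^m .
$$
A {\em face} $B$ of this grid is obtained by fixing some of the coordinates $\xi_1,\ldots,\xi_m$. A {\em plane} is a face with two free coordinates. The number of planes is
$$
s:=\binom m2P^{m-2}\leq2^{15m^2}.
$$
Let $\cP(B)$ be the set of $d$-tuples of polynomials over $\K$ in the free variables of $B$, of degree at most $2$ in each variable. We write $\E_{\xi\in B}$ for the average over the points of $B$.

We first express the circuit by polynomial identities with exactly one solution for each input.

\begin{lem}\label{le:arith}
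There is a finite set of polynomials $I(\xi,a)$ over $\F_P$, of degree at most $2$ in each $\xi_i$ and of total degree at most $3$ in $a=(a_1,\ldots,a_d)$, with the following properties. The tuples $F\in\cP(\cG)$ for which all the polynomials $I(\xi,F(\xi))$ are zero form a family $\{F_w\}$, indexed by the inputs $w$ of $G$. The coefficients of $F_w$ lie in $\F_P$. Its first component $V_w$ is the multilinear polynomial in $\xi_1,\ldots,\xi_\ell$ which equals the value of the wire at the name of each output wire, and equals $0$ at all other names. Its second component is the multilinear polynomial which gives the values of all wires.
\end{lem}

\begin{proof}
Split the variables into three groups of $\ell$. We take unknown multilinear polynomials $V$ and $U_1$ in the first group, $U_2$ in the second, and $U_3$ in the third.

Call $\omega\in\{0,1\}^3$ {\em forbidden} at a triple of wires in two cases. Either the three wires are equal and $\omega$ is not constant, or the third wire is a gate with the first two as arguments and $\omega$ violates this gate. Let $W_\omega$ be the multilinear extension of the indicator of the triples at which $\omega$ is forbidden. Let $O$ be the multilinear extension, in the first group, of the indicator of the output wires. Consider the twelve polynomials
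$$
U_i^2-U_i\quad(i=1,2,3),\qquad W_\omega\prod_{i=1}^3(U_i-1+\omega_i)\quad(\omega\in\{0,1\}^3),\qquad V-OU_1 .
$$
They have degree at most $2$ in each variable. They all vanish on $\{0,1\}^m$ exactly when $U_1,U_2,U_3$ list the values of the wires on one input $w$, and $V=V_w$.

A polynomial $Z$ of degree at most $2$ in each variable has a unique representation
$$
Z=Z_0+\sum_{i=1}^m(\xi_i^2-\xi_i)Q_i ,
$$
where $Z_0$ is multilinear, and $Q_i$ has degree at most $1$ in each of $\xi_1,\ldots,\xi_{i-1}$, degree $0$ in $\xi_i$, and degree at most $2$ in each later variable. To see this, expand $Z$ in the product of the bases $\{1,\xi_i,\xi_i^2-\xi_i\}$, and group the terms by their first quadratic factor. Moreover, $Z$ vanishes on $\{0,1\}^m$ if and only if $Z_0=0$. For each of the twelve polynomials $Z$, we add unknowns $Q_1,\ldots,Q_m$ and the identity $Z=\sum_i(\xi_i^2-\xi_i)Q_i$.

There are now $4+12m$ unknowns. Each unknown $U$ has a prescribed degree bound $e_i\leq2$ in $\xi_i$. To enforce these bounds inside $\cP(\cG)$, we add one more unknown $U^\sharp$ and the identity $U^\sharp=U\prod_i\xi_i^{2-e_i}$. This gives $d$ unknowns, and all of them are determined by $w$.
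\end{proof}

The next lemma is a variant of the expansion theorem of Kalev and Ta-Shma \cite{KTS}, and the proof follows their method.

\begin{lem}\label{le:jet}
Let $\cF\subset\F_P[T]$ consist of polynomials of degree at most $2D$, with $1\leq\#\cF\leq K$. Then there is $f\in\cF$ such that, for all but at most $2jD$ values of $c$, the polynomial $\lambda_c$ divides none of the differences $f-g$, $g\in\cF\setminus\{f\}$.
\end{lem}

\begin{proof}
For a multilinear $Q\in\F_P[Z_0,\ldots,Z_{j-1}]$, put $Q[f]:=Q(f,f',\ldots,f^{(j-1)})$. This polynomial has degree at most $2jD$. So the conditions $Q[f]=0$, $f\in\cF$, amount to at most $(2jD+1)K<2^j$ linear equations, and they have a nonzero solution $Q$. Take one of least total degree. It is not constant.

Let $Z_i$ be the last variable which occurs in $Q$, and write $Q=Q_1Z_i+Q_0$, where $Q_0$ and $Q_1$ involve only $Z_0,\ldots,Z_{i-1}$. By minimality, $Q_1[f]\neq0$ for some $f\in\cF$. Let $c$ not be one of the at most $2jD$ roots of $Q_1[f]$.

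Suppose that $g\in\cF\setminus\{f\}$ and that $f-g$ vanishes at $c$ to order exactly $\nu\geq j$. Since $\nu\leq2D<P$, the derivative $(f-g)^{(i)}$ vanishes to order exactly $\nu-i$, and the lower derivatives vanish to higher order. In the identity
$$
0=Q[f]-Q[g]=Q_1[f]\,(f-g)^{(i)}+(Q_1[f]-Q_1[g])\,g^{(i)}+(Q_0[f]-Q_0[g]),
$$
the first term therefore has order exactly $\nu-i$ at $c$, while the other two have higher order. This is a contradiction.
\end{proof}

We say that a finite set $\cF\subset\cP(B)$ has {\em height} at most $D'$ if there is a nonzero $\chi\in\F_P[T]$ of degree at most $D'$ such that all coefficients of all $\chi f$, $f\in\cF$, are polynomials in $T$ of degree at most $D'$. Fixing one more coordinate increases the height by at most $2j$. The height of a union is at most the sum of the heights.

Let $\mu:\cP(B)\to\R$ have finite support, and let $B'\subset B$ be a face. We define
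$$
\mu^{B'}(g):=\sum_{f:\ f|_{B'}=g}\mu(f),\qquad g\in\cP(B').
$$
Then $\|\mu^{B'}\|_1\leq\|\mu\|_1$. For a point $\xi$, the function $\mu^\xi$ is defined on $\K^d$. We write $\one_L$ for the indicator function of a set $L$, and $\cF(\xi):=\{f(\xi):f\in\cF\}$.

\begin{lem}\label{le:exp}
Let $B$ be a face, and let $\mu:\cP(B)\to\R$ have a finite support of height at most $D$.
\begin{enumerate}
\item[\rm(a)] If $\cF\subset\cP(B)$ has height at most $D$ and $\#\cF\leq K$, then $\E_{\xi\in B}\,\#\cF(\xi)\geq(1-\eta)\,\#\cF$.
\item[\rm(b)] If the support of $\mu$ has at most $K$ elements, then $\|\mu\|_1\leq2\,\E_{\xi\in B}\|\mu^\xi\|_1$.
\item[\rm(c)] If $\|\mu\|_1\leq1$, with a support of any finite size, then
$$
\E_{\xi\in B}\int_{1/K_0}^\infty\Bigl\|\bigl(\one_{\{|\mu|>\tau\}}\bigr)^\xi-\one_{\{|\mu^\xi|>\tau\}}\Bigr\|_1\,d\tau\leq4\eta\|\mu\|_1 .
$$
\end{enumerate}
\end{lem}

\begin{proof}
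(a) We multiply by $\chi$ and then fix the free variables one at a time. During this process all coefficients are polynomials in $T$ of degree at most $D+2mj\leq2D$. It is enough to show that fixing one variable $\xi_i$ at random keeps, on average, a fraction $1-\eta/m$ of the current set distinct.

Write each member as $f_0+f_1\xi_i+f_2\xi_i^2$. List its at most $d3^m$ coefficients in a fixed order, with those of $f_0$ first and those of $f_2$ last. Apply Lemma \ref{le:jet} to the set of first coefficients, and keep only the members which have the selected first coefficient. Do the same with the second coefficient, and so on. One member $f$ remains. For all but $2jD\,d\,3^m$ values of $c$, and for every other member $g$, the first nonzero coefficient of $f-g$ is not divisible by $\lambda_c$. If this coefficient belongs to $f_\nu-g_\nu$, then
$$
(f-g)|_{\xi_i=\lambda_c}\equiv\lambda_c^\nu(f_\nu-g_\nu)\not\equiv0\pmod{\lambda_c^{\nu+1}} .
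$$
By (\ref{eq:par}), $f$ collides with another member with probability at most $\eta/m$. Removing $f$ and repeating the argument proves the claim.

(b) Order the support by decreasing $|\mu|$. Let $\cF$ be a subset of the support with $\#\cF\leq K$. Call $f\in\cF$ a {\em leader} at $\xi$ if no earlier member of $\cF$ has the same value at $\xi$. Apply (a) to the initial segments $\{f\in\cF:|\mu(f)|>\tau\}$ and integrate over $\tau>0$. This gives
\begin{equation}\label{eq:lead}
\E_{\xi\in B}\sum_{f\in\cF\text{ not a leader at }\xi}|\mu(f)|\leq\eta\sum_{f\in\cF}|\mu(f)| .
\end{equation}
If $\cF$ is the whole support, it follows that $\E_\xi\|\mu^\xi\|_1\geq(1-2\eta)\|\mu\|_1$.

(c) Put
$$
\Omega_\xi:=\{a:|\mu^\xi(a)|>1/K_0\}\cup\{f(\xi):|\mu(f)|>1/K_0\}.
$$
Then $\#\Omega_\xi\leq2K_0$, and only the coordinates $a\in\Omega_\xi$ contribute to the integral. Let $\cF$ consist of those $f$ in the support for which $f(\xi)\in\Omega_\xi$ with probability at least $2\eta$. If $\cF$ had a subset $\cF'$ of size $K$, then (a) would give
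$$
2\eta K\leq\E_\xi\,\#\{f\in\cF':f(\xi)\in\Omega_\xi\}\leq2K_0+\eta K,
$$
contrary to (\ref{eq:par}). So $\#\cF<K$, and we define leaders with respect to $\cF$.

For $a\in\Omega_\xi$, let $\mu_0$ be the weight $\mu(f)$ of the leader $f$ with value $a$, or $0$ if there is none. Let $\rho(\xi,a)$ be the sum of $|\mu(f)|$ over all other $f$ in the support with $f(\xi)=a$. By (\ref{eq:lead}) and the definition of $\cF$,
$$
\E_\xi\sum_{a\in\Omega_\xi}\rho(\xi,a)\leq\eta\sum_{f\in\cF}|\mu(f)|+2\eta\sum_{f\notin\cF}|\mu(f)|\leq2\eta\|\mu\|_1 .
$$
The coordinate $a$ contributes at most $\rho(\xi,a)+\bigl||\mu_0|-|\mu^\xi(a)|\bigr|\leq2\rho(\xi,a)$ to the integral. This proves (c).
\end{proof}

We next glue lists of polynomials on planes into one list on the grid. Suppose that a finite set $\Gamma_\xi\subset\K^d$ is given for each $\xi\in\cG$. For a finite set $L\subset\cP(B)$ put
$$
\err(B,L):=\E_{\xi\in B}\bigl\|\one_L^\xi-\one_{\Gamma_\xi}\bigr\|_1 .
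$$

\begin{lem}\label{le:glue}
Suppose that each plane $B$ carries a set $L_B\subset\cP(B)$ with at most $K_0$ elements and height at most $2mj$. Then there is $L\subset\cP(\cG)$ with at most $K_0$ elements such that
$$
s\cdot\err(\cG,L)\leq129^{m-2}\sum_{\text{\rm planes }B}\err(B,L_B).
$$
\end{lem}

\begin{proof}
We construct $L_B$ for all faces, by induction on the dimension $i\geq3$. The set $L_B$ will have at most $K_0$ elements and height at most $D_i:=2mj4^{i-2}\leq D$, and it will satisfy
\begin{equation}\label{eq:step}
\err(B,L_B)\leq129\,\bar e ,
\end{equation}
where $\bar e$ is the average of $\err(H,L_H)$ over the faces $H\subset B$ of dimension $i-1$. We call these faces hyperplanes. A random hyperplane of a random face of dimension $i$ is a uniformly random face of dimension $i-1$, so (\ref{eq:step}) implies the lemma.

The direction of a hyperplane is the free coordinate of $B$ which it fixes. Choose the three directions with the least average error. Their three averages have sum at most $3\bar e$.

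For hyperplanes $H,\tilde H$ in two different ones of these directions, fix a maximal matching between $L_H$ and $L_{\tilde H}$ which pairs tuples with the same restriction to $H\cap\tilde H$. The total number of unmatched elements is
$$
\kappa(H,\tilde H):=\bigl\|\one_{L_H}^{H\cap\tilde H}-\one_{L_{\tilde H}}^{H\cap\tilde H}\bigr\|_1 .
$$
The support of this difference has at most $2K_0\leq K$ elements and height at most $2(D_{i-1}+2j)\leq D$. By Lemma \ref{le:exp}(b),
$$
\kappa(H,\tilde H)\leq2\,\E_{\xi\in H\cap\tilde H}\Bigl(\|\one_{L_H}^\xi-\one_{\Gamma_\xi}\|_1+\|\one_{L_{\tilde H}}^\xi-\one_{\Gamma_\xi}\|_1\Bigr).
$$
Hence $\E\,\kappa(H,\tilde H)\leq6\bar e$ when $H$ and $\tilde H$ are independent and uniform in their directions.

Now choose at random three distinct hyperplanes $H_1,H_2,H_3$ in the first direction. Independently, choose a hyperplane $H'$ in the second direction and a hyperplane $H''$ in the third. Suppose that $f\in L_{H''}$ is matched to some $f_\nu\in L_{H_\nu}$ for each $\nu=1,2,3$. Let $\hat f\in\cP(B)$ be the Lagrange interpolant with $\hat f|_{H_\nu}=f_\nu$. Then $\hat f|_{H''}=f$, because both sides are quadratic in the first direction and agree on the three sets $H_\nu\cap H''$. In particular, the tuples $\hat f$ are distinct.

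Let $L$ be the set of these tuples. It does not depend on $H'$, and $\#L\leq\#L_{H''}\leq K_0$. The three Lagrange polynomials have height at most $3j$, with their Vandermonde determinant as common denominator. So $L$ has height at most $3D_{i-1}+3j\leq D_i$.

Call $g\in L_{H'}$ {\em good} if all of the following hold:
\begin{enumerate}
\item[(1)] $g$ is matched to some $f\in L_{H''}$;
\item[(2)] for each $\nu$, this $f$ is matched to some $f_\nu\in L_{H_\nu}$;
\item[(3)] each $f_\nu$ is matched to some $g_\nu\in L_{H'}$;
\item[(4)] for each $\nu$, no other member of $L_{H'}$ agrees with $g$ on $H_\nu\cap H'\cap H''$.
\end{enumerate}
In this case $g$, $f$, $f_\nu$ and $g_\nu$ agree on the triple intersection, so $g_\nu=g$ by (4). Thus $\hat f$ agrees with $g$ on the three sets $H_\nu\cap H'$, and $\hat f|_{H'}=g$.

Let $\beta$ be the number of $g\in L_{H'}$ which are not good. Since $\one_{\Gamma_\xi}\leq1$, at most $2\|\one_{L_{H'}}^\xi-\one_{\Gamma_\xi}\|_1$ members of $L_{H'}$ share their value at $\xi$ with another member. The matchings are injective, so
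$$
\beta\leq\kappa(H',H'')+\sum_{\nu=1}^3\Bigl(\kappa(H'',H_\nu)+\kappa(H_\nu,H')+2\,\E_{\xi\in H_\nu\cap H'\cap H''}\|\one_{L_{H'}}^\xi-\one_{\Gamma_\xi}\|_1\Bigr).
$$
Therefore $\E\beta\leq7\cdot6\bar e+6\cdot3\bar e=60\bar e$.

There are $\#L_{H'}-\beta$ good elements, and $\#L\leq\#L_{H''}\leq\#L_{H'}+\kappa(H',H'')$. It follows that
$$
\|\one_L^{H'}-\one_{L_{H'}}\|_1\leq\kappa(H',H'')+2\beta .
$$
A random point of $H'$ is a uniform point of $B$, so
$$
\E\,\err(B,L)\leq\E\bigl(\kappa(H',H'')+2\beta+\err(H',L_{H'})\bigr)\leq(6+120+3)\,\bar e .
$$
Some choice of $H_1,H_2,H_3,H''$ therefore gives (\ref{eq:step}).
\end{proof}

We can now define an auxiliary matrix $\Psi$. A {\em label} of a plane $B$ is a tuple $f\in\cP(B)$ whose coefficients are polynomials in $T$ of degree at most $2mj$, and which satisfies all the equations $I(\xi,f(\xi))=0$ of Lemma \ref{le:arith} at all points $\xi\in B$. Each $F_w|_B$ is a label. The columns of $\Psi$ are indexed by the pairs $(B,f)$ of a plane and one of its labels. Their number $N$ satisfies
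\begin{equation}\label{eq:N}
s\leq N\leq sP^{9d(2mj+1)},\qquad\text{so}\qquad\log N=O(m^{b+3}).
\end{equation}

We view $v\in\R^N$ as a family of functions $v_B$ on the labels of the planes. For each point $\xi$, fix a plane $B(\xi)$ through $\xi$. The entries of $\Psi v$ are the following numbers, with zero rows omitted:
\begin{align}
&v_B^\xi(a)-v_{B(\xi)}^\xi(a), &&\text{for each plane $B$, $\xi\in B$ and $a\in\K^d$};\label{eq:row1}\\
&\sum_{f\text{ with first component }g}v_B(f), &&\text{for each plane $B$ and polynomial $g$}.\label{eq:row2}
\end{align}
Each column has at most $m^2P^2$ nonzero entries, all equal to $\pm1$. Hence $\Psi$ has $R\leq m^2P^2N$ rows.

\begin{lem}\label{le:key}
If $\|v\|_1=1$ and $\#S\leq k$, then
$$
\|v_S\|_1\leq\frac12+2^{1-m}+2^{8m}s\sqrt{2K_0}\,\|\Psi v\|_2 .
$$
\end{lem}

\begin{proof}
Put $\rho:=\sqrt{2K_0}\,\|\Psi v\|_2$. Any $2K_0$ entries of $\Psi v$ have absolute sum at most $\rho$. Below, all sums over $B$ run over the planes, and all integrals run over $\tau\geq1/K_0$. For such $\tau$ set
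$$
L_B:=\{f:|v_B(f)|>\tau\},\qquad\Gamma_\xi:=\{a:|v_{B(\xi)}^\xi(a)|>\tau\},\qquad\varepsilon(\tau):=\sum_B\err(B,L_B).
$$
Each $L_B$ has at most $K_0$ elements.

For $\xi\in B$, there are at most $2K_0$ values $a$ at which $|v_B^\xi(a)|$ or $|v_{B(\xi)}^\xi(a)|$ exceeds $1/K_0$. So the rows (\ref{eq:row1}) give
$$
\int\bigl\|\one_{\{|v_B^\xi|>\tau\}}-\one_{\Gamma_\xi}\bigr\|_1\,d\tau\leq\rho .
$$
Combining this with Lemma \ref{le:exp}(c) for each $v_B$, we get
\begin{equation}\label{eq:eps}
\int\varepsilon(\tau)\,d\tau\leq4\eta+s\rho .
\end{equation}

Fix $\tau$, and let $L$ be given by Lemma \ref{le:glue}. Every $a\in\Gamma_\xi$ is the value of a label, so it satisfies all the equations $I(\xi,a)=0$. If $F\in L$ is not one of the $F_w$, then some $I(\xi,F(\xi))$ is a nonzero polynomial of degree at most $8$ in each variable. Hence $F(\xi)\in\Gamma_\xi$ on at most a fraction $8m/P\leq1/2$ of the grid. It follows that there are at most $2\,\err(\cG,L)$ such $F$. Deleting them leaves a set $L'\subset\{F_w\}$ with $\err(\cG,L')\leq3\,\err(\cG,L)$. By Lemma \ref{le:exp}(b) on each plane,
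\begin{equation}\label{eq:Xi}
\Xi:=\sum_B\|\one_{L'}^B-\one_{L_B}\|_1\leq2\bigl(s\cdot\err(\cG,L')+\varepsilon(\tau)\bigr)\leq8\cdot129^{m-2}\varepsilon(\tau).
\end{equation}

Define the {\em defect} of a multiset of labels to be its size minus the number of its distinct first components. Adding or removing one element changes the defect by at most one. Since $G$ is injective, the members $F_w$ of $L'$ have distinct first components $V_w$. Lemma \ref{le:exp}(a), applied on $\cG$ to the tuples $(V_w,0,\ldots,0)$, shows that they take on average at least $(1-\eta)\#L'$ distinct values at a point. They have at least as many distinct restrictions to any plane through that point. So the defects of the multisets $\one_{L'}^B$ have sum at most $\eta s\,\#L'$.

Let $\partial(\tau)$ be the sum of the defects of the sets $L_B$. As $s\,\#L'\leq\sum_B\#L_B+\Xi$, we obtain
$$
\partial(\tau)\leq\Xi+\eta s\,\#L'\leq2\Xi+\eta\sum_B\#L_B .
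$$
We have $\int\sum_B\#L_B\,d\tau\leq\|v\|_1=1$. So (\ref{eq:eps}) and (\ref{eq:Xi}) give
\begin{equation}\label{eq:defect}
\int\partial(\tau)\,d\tau\leq\eta+16\cdot129^{m-2}(4\eta+s\rho).
\end{equation}

Finally, divide the columns into classes according to their plane and their first component. For a class $\mathcal C$, the sum of the entries of $v_{\mathcal C}$ is one of the numbers (\ref{eq:row2}), which we denote by $(\Psi v)_{\mathcal C}$. Therefore
$$
2\|v_{\mathcal C}\|_\infty\leq\|v_{\mathcal C}\|_1+|(\Psi v)_{\mathcal C}| .
$$
Call $\mathcal C$ heavy if $\|v_{\mathcal C}\|_\infty>1/K_0$. There are at most $K_0$ heavy classes. By the definition of the defect, $\sum_B\#L_B=\partial(\tau)+\#\{\mathcal C:\|v_{\mathcal C}\|_\infty>\tau\}$. Hence
\begin{align*}
\|v_S\|_1&\leq\frac k{K_0}+\int\sum_B\#L_B\,d\tau\\
&\leq2^{-m}+\int\partial(\tau)\,d\tau+\sum_{\mathcal C\text{ heavy}}\|v_{\mathcal C}\|_\infty\\
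&\leq2^{-m}+\int\partial(\tau)\,d\tau+\frac{1+\rho}2 .
\end{align*}
By (\ref{eq:defect}), this is at most $\frac12+2^{-m}+2^{8m}(\eta+s\rho)$. Since $2^{8m}\eta=2^{-m}$, the lemma follows.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:hard}]
Assume (H). Choose $b\geq3$ with $(1-\gamma)(b+3)<b$, and carry out the construction above for each sufficiently large $G$ in the sequence. Put $n_0:=k\,2^{40m^2}$. If $n_0<R$, let $J$ be the $n_0\times R$ matrix of Theorem \ref{th:gg}. Otherwise let $J$ be the identity. Let $\Phi$ consist of a maximal set of linearly independent rows of $J\Psi$.

Then $\Phi$ has $n\leq\min(n_0,N)$ rows, and its entries are integers of absolute value at most $m^2P^2\leq N$. We have $\log_2k=m^b-26m$ and $\log_2s\leq15m^2$. Together with (\ref{eq:N}), this gives (i).

Let $v\in\ker\Phi$ with $\|v\|_1=1$. Then $\Psi v\in\ker J$ and $\|\Psi v\|_1\leq m^2P^2$. Since $K_0=2^mk$ and $\log R=O(m^{b+3})$, Theorem \ref{th:gg} gives
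$$
2^{8m}s\sqrt{2K_0}\,\|\Psi v\|_2\leq2^{15m^2-20m^2+O(m)}\leq2^{-m}.
$$
By Lemma \ref{le:key}, $\sigma_k(v)_1\geq\frac12-3\cdot2^{-m}$. This is (ii).

For an input $w$ of $G$, let $x^w\in\Sigma_s\cap\{0,1\}^N$ be the indicator vector of the columns $(B,F_w|_B)$. For $v=x^w$, the numbers (\ref{eq:row1}) vanish. The number (\ref{eq:row2}) equals $1$ if $g=V_w|_B$ and $0$ otherwise. The polynomial $V_w$ is obtained from $G(w)$ by interpolation. Therefore a circuit of size $\exp(m^{O(1)})$, with the matrices built in, computes $\Phi x^w$ from $G(w)$.

In the other direction, $x^w$ displays the values of $F_w$ on the whole grid. Interpolating its second component gives the values of all wires, and hence $w$. This also takes a circuit of size $\exp(m^{O(1)})$. Now $m=O(\log M)$ and $\log N=m^{O(1)}$. So decoding circuits of size quasi-polynomial in $N$ would invert $G$ in size quasi-polynomial in $M$. This proves (iii).

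Conversely, suppose that matrices with the stated properties exist. On $\{0,1\}^N$ define $G(x):=(0,\Phi x)$ if $x\in\Sigma_s$, and $G(x):=(1,x)$ otherwise, written in binary and padded to a common length. Eventually $2s\leq k$, and then $G$ is injective by (ii). It is computed by a circuit of size between $N$ and $N^{O(1)}$. Inverting it is at least as hard as the task in (iii), so (H) holds.
\end{proof}

\begin{proof}[Proof of Corollary \ref{co:qp}]
(a) By Lemma \ref{le:nsp}, the matrix satisfies (\ref{eq:qpnsp}). We put $s:=\lfloor k/A\rfloor$, with $A$ chosen below.

Suppose first that $p>1$. For $v\in\ker\Phi$, H\"older's inequality on the $2k$ largest entries gives
$$
\|v\|_p\leq(2k)^{1/p-1/q}\|v\|_q+\sigma_{2k}(v)_p\leq3C\sigma_{2k}(v)_p .
$$
So $\Phi$ is decodable in $\ell_p$, without noise, of order $k$ with constant $6C$. Apply Theorem \ref{th:greedy} with $\epsilon=1$, $A=4p'(72C)^{p'}$ and a fixed rational $\delta\in(0,2/A]$. By (\ref{eq:fit}), we have $x-x^*\in\ker\Phi$ and $\sigma_{2k}(x-x^*)_p\leq3\sigma_s(x)_p$. Then (\ref{eq:qpnsp}) gives
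$$
\|x-x^*\|_q\leq3Cs^{1/q-1/p}\sigma_s(x)_p .
$$

It remains to check the running time. The linear constraints of the update step and of its dual can be eliminated exactly. The least value of $\|z_{\Lambda^c}\|_2$ subject to $\Phi z=y$ is found by linear algebra. If it is zero, we take the minimizer and $r=0$. Otherwise it is within a factor $\sqrt N$ of the least value of $\|z_{\Lambda^c}\|_p$. Thus relative accuracy reduces to additive accuracy in well bounded convex programs, which the ellipsoid method solves in polynomial time \cite{GLS}. The match step is of the same kind. Each program depends on earlier iterations only through the set $\Lambda$, so the bit lengths stay polynomial.

Now suppose that $p=1<q$. Here we use the argument of \cite{KT}. Take $A=(4C)^{q'}$, where $1/q+1/q'=1$. Let $x^*$ minimize $\|z\|_1$ subject to $\Phi z=\Phi x$, which is a linear program, and put $v=x^*-x$. Let $S$ carry the $s$ largest entries of $x$. By (\ref{eq:qpnsp}),
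$$
\|v_S\|_1\leq s^{1/q'}\|v\|_q\leq C(s/k)^{1/q'}\|v\|_1\leq\tfrac14\|v\|_1 .
$$
From $\|x^*\|_1\leq\|x\|_1$ we get $\|v\|_1\leq2\|v_S\|_1+2\sigma_s(x)_1$, and hence $\|v\|_1\leq4\sigma_s(x)_1$. The display then gives $\|v\|_q\leq s^{1/q-1}\sigma_s(x)_1$.

(b) Take the matrices constructed for Theorem \ref{th:hard}, with their parameters $k$ and $s$. Eventually $\|v\|_1\leq3\sigma_k(v)_1$ on the kernel. If $p=q=1$, Lemma \ref{le:nsp} shows that they are decodable of order $k':=k/2$ with constant $6$.

If $p<1$, put $k':=\lfloor(k/4)^{1-p}\rfloor$. We apply the elementary inequality $\sigma_t(z)_1\leq t^{1-1/p}\|z\|_p$, with $t=k/2$, to the vector $v$ without its $k/2$ largest entries. For $v\in\ker\Phi$ this gives
$$
\|v\|_\infty\leq3\sigma_k(v)_1\leq3(k/2)^{1-1/p}\sigma_{k/2}(v)_p\leq3(k')^{-1/p}\sigma_{2k'}(v)_p .
$$
Consequently $\|v\|_p^p\leq2k'\|v\|_\infty^p+\sigma_{2k'}(v)_p^p\leq7\sigma_{2k'}(v)_p^p$, and
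$$
\|v\|_q\leq\|v\|_p^{p/q}\|v\|_\infty^{1-p/q}\leq7^{1/p}(k')^{1/q-1/p}\sigma_{2k'}(v)_p .
$$
By Lemma \ref{le:nsp}, the matrices are $(q,p)$ decodable of order $k'$ with constant $14^{1/p}$.

In both cases $s=(k')^{o(1)}$. An instance optimal decoder of order $(k')^\alpha$ is therefore eventually exact on $\Sigma_s$, whatever its constant. By Theorem \ref{th:hard}(iii), such decoders do not have quasi-polynomial circuits.
\end{proof}

\end{document}
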